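\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\mon}{\vec{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\vs}{\varsigma}
\newcommand{\hf}{\tfrac12}
\newcommand{\hR}{\widehat{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title[Hypergeometric Cumulants of Growing Degree]{Hypergeometric Cumulants of Growing Degree and Masur--Veech Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
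Novak showed that the hypergeometric cumulants of the rank $N$ Circular Unitary Ensemble have, in each fixed degree $d$, a large $N$ expansion in monotone Hurwitz numbers of the torus. We let $d$ grow with $N$. For arbitrary fixed parameters, the expansion holds with an explicit remainder for $d=o(\sqrt N)$, and for $d=O(\sqrt N)$ the cumulants have a scaling form built from Masur--Veech volumes. If the sums of the upper and lower parameters have different real parts, we also obtain an asymptotic formula for $\sqrt N\ll d\leq\alpha N$, where $\alpha>0$ depends on the parameters. For the trace of a commutator of Haar unitaries one may take $\alpha=1$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}
Evaluating a hypergeometric function of two matrices at a Haar unitary of rank $N$ and its inverse produces a random power series. Novak \cite{Novak} proved that the logarithm of its expectation has Taylor coefficients, the hypergeometric cumulants, whose large $N$ expansions enumerate monotone covers of a torus. The degree $d$ of the cumulant is fixed in that theorem.

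Here the degree is allowed to grow, and we find three regimes. For $d=o(\sqrt N)$ the expansion remains valid. When $d$ is of order $\sqrt N$, all genera generically contribute at the same order, and they sum to a generating function for volumes of moduli spaces of Abelian differentials. These two results hold for all complex parameters. For $\sqrt N\ll d\leq\alpha N$, the cumulant is governed by a single Young diagram. This last result assumes that the modulus of the hypergeometric weight has nonvanishing derivative on $[-\alpha,\alpha]$, but the weight may be complex. The main tool throughout is a linear recursion in the degree.

\subsection{Commutator integral}
We first describe the results for the basic example. Let $U_1,U_2$ be independent Haar unitaries of rank $N$, and write
\begin{equation}
\label{eqn:Commutator}
\log\E\, e^{qN\Tr U_1U_2U_1^*U_2^*}=\sum_{d=1}^\infty\frac{q^d}{d!}L_N^d .
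\end{equation}
Let $H_g^d$ be the number of factorizations of the identity in the symmetric group of degree $d$ into a commutator $\pi_1\pi_2\pi_1^{-1}\pi_2^{-1}$ followed by $2g-2$ transpositions, such that $\pi_1,\pi_2$ and the transpositions generate a transitive subgroup. Let $\mon_g^d$ count those in which the larger entries of the transpositions weakly increase. The following is \cite[Theorem 1.3]{Novak}.

\begin{thm}[Novak]
\label{thm:Novak}
For fixed $d$, we have $L_N^d\sim\sum_{g\geq1}N^{2-2g}\mon_g^d$ as $N\to\infty$.
\end{thm}

The first term is $\mon_1^d=d!\,\sigma_{-1}(d)$, where $\sigma_s(d)=\sum_{h|d}h^s$. For $g\geq2$ the series $\sum_d\mon_g^dq^d/d!$ is a quasimodular form \cite{HIL,Novak}, as is its classical counterpart \cite{Dijk,KZ}. Magee and Puder \cite{MP} gave topological expansions for trace moments of arbitrary words, also in fixed degree. The sequel \cite{Novak2} to Novak's paper studies \eqref{eqn:Commutator} at fixed small $q$. An error $O(N^{-2k})$ on a disc of radius $r<1$, however, controls the coefficient of $q^d$ only up to $r^{-d}N^{-2k}$, which confines $d$ to $O(\log N)$. Our first result gives the true range of the expansion.

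\begin{thm}
\label{thm:A}
If $4d^2\leq N$, then for every $k\geq1$
\[
\Big|L_N^d-\sum_{g=1}^kN^{2-2g}\mon_g^d\Big|\leq17(k+1)\,d!\,\Big(\frac{2d^2}{N}\Big)^{2k}.
\]
For fixed $g\geq2$ and $d\to\infty$, the genus $g$ term has exact order $d!\,(d^2/N)^{2g-2}$.
\end{thm}

Considerable cancellation is involved here. For $d\leq N$, the $d$th moment of $N\Tr U_1U_2U_1^*U_2^*$ is at least $d!$ times the number of partitions of $d$.

\subsection{Masur--Veech volumes}
Let $\Vol_g$ be the Masur--Veech volume of the principal stratum, the moduli space of unit area Abelian differentials of genus $g\geq2$ with $2g-2$ labeled simple zeros. Eskin and Okounkov \cite{EO} computed these volumes by counting torus covers. In the normalization with $\Vol_2=\pi^4/135$, the relation is
\begin{equation}
\label{eqn:Volume}
\Vol_g=2(4g-3)\lim_{X\to\infty}X^{3-4g}\sum_{d\leq X}\frac{H_g^d}{d!}.
\end{equation}
Griguolo, Seminara and Szabo \cite{GSS} found the same numbers as coefficients of an asymptotic series in a double scaling limit of Yang--Mills theory on the torus. In our problem they appear through the entire function
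\begin{equation}
\label{eqn:Phi}
\Phi(x)=1+\sum_{g=2}^\infty\frac{\Vol_g}{2\zeta(2g)}\frac{x^{2g-2}}{(2g-2)!}=1+\frac{x^2}{6}+\cdots .
\end{equation}

\begin{thm}
\label{thm:B}
For every $T>0$, uniformly in $d\leq T\sqrt N$ as $N\to\infty$,
\[
\frac{L_N^d}{d!}=\sum_{h|d}\frac1h\,\Phi\Big(\frac{d^2}{hN}\Big)+o(1).
\]
\end{thm}

\subsection{Large degree}
Past the critical scale the answer is elementary.

\begin{thm}
\label{thm:C}
There are constants $c,C>0$ such that, uniformly for $C\sqrt N\leq d\leq N$,
\[
L_N^d=d!\,\sigma_{-1}(d)+N^d\binom Nd^{-1}\Big(1+O\big((N/d^2)^c\big)\Big).
\]
\end{thm}

The second term is the contribution of the one-column diagram to the moment. Dominance of a row or column is familiar from Hurwitz numbers of fixed degree and large genus \cite{ALR}. Here it sets in while that diagram is still a negligible part of the moment. Comparing Theorems \ref{thm:B} and \ref{thm:C} along prime degrees gives $\Phi(x)\sim e^{x/2}$ as $x\to+\infty$. This agrees with the asymptotic $\Vol_g\sim2^{4-2g}$ of Chen, M\"oller and Zagier \cite{CMZ}, which Aggarwal \cite{Agg} extended to all strata. Neither of those results is used below.

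The general forms of Theorems \ref{thm:A}, \ref{thm:B} and \ref{thm:C} are Theorems \ref{thm:GeneralA}, \ref{thm:GeneralB} and \ref{thm:GeneralC}. We do not treat $d>N$, and we have not optimized the exponent $c$.

\section{Hypergeometric Cumulants}
This section recalls the general cumulants and fixes notation.

\subsection{Content products}
Fix complex parameters $u_1,\dots,u_m,v_1,\dots,v_n$, let $\rho>0$ bound their moduli, and put
\[
G(x)=\frac{(1+u_1x)\cdots(1+u_mx)}{(1+v_1x)\cdots(1+v_nx)} .
\]
Then
\[
\log G(-x)=\sum_{k\geq1}\gamma_kx^k,\qquad\gamma_k=\frac1k\Big(\sum_jv_j^k-\sum_iu_i^k\Big).
\]
The random series of \cite{Novak} is $\sum_\lambda q^{|\lambda|}|s_\lambda(U)|^2\prod_{\Box\in\lambda}G(c(\Box)/N)$. Here $U$ is a Haar unitary, $\lambda$ has at most $N$ rows, $s_\lambda$ is the Schur polynomial, and $c(\Box)$ is the content of a cell. Since $\E|s_\lambda(U)|^2=1$, the hypergeometric cumulants are given by
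\[
\sum_{d\geq1}\frac{q^d}{d!}L_N^d=\log\sum_{\lambda}q^{|\lambda|}\prod_{\Box\in\lambda}G\Big(\frac{c(\Box)}N\Big).
\]
The case $G(x)=1/(1+x)$ is \eqref{eqn:Commutator}. We read the identity coefficientwise, so that $L_N^d$ is defined whenever $G(c/N)$ is finite for all integers $|c|<d$. By \cite[Theorem 3.2]{Novak}, for fixed $d$ we again have
\begin{equation}
\label{eqn:FixedDegree}
L_N^d\sim\sum_{g\geq1}N^{2-2g}\mon_g^d .
\end{equation}
Now $\mon_g^d$ is a polynomial in the parameters. It counts transitive factorizations whose transpositions form $m$ strictly and $n$ weakly monotone blocks, each transposition being weighted by the $u_i$ or $-v_j$ of its block.

For a function $V$ on $\Z$, define
\[
Z(q)=\sum_\lambda q^{|\lambda|}\exp\sum_{\Box\in\lambda}V(c(\Box)),\qquad f_d=[q^d]\log Z(q),
\]
where the sum is over all diagrams. In degrees $d\leq N$ the restriction on the number of rows is vacuous, and transposition reverses the signs of contents. Hence, with either choice of sign,
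\begin{equation}
\label{eqn:Dictionary}
L_N^d=d!\,f_d\qquad\text{if }d\leq N\text{ and }e^{V(x)}=G(\pm x/N).
\end{equation}
We write $\langle F\rangle\in\C[[q]]$ for the average of a function $F$ of $\lambda$ against the terms of $Z$, divided by $Z$. A superscript $0$ refers to $V=0$.

\subsection{Divisor sums}
Abbreviate $\sigma_{-1}$ to $\vs$. The least common multiple of four integers is at least their geometric mean, so $\sum_{j\leq X}\vs(j)^4\leq\zeta(5/4)^4X$. By Cauchy--Schwarz, any numbers $x_j\geq0$ therefore satisfy
\begin{equation}
\label{eqn:Divisor}
\sum_{j=1}^{d-1}\vs(j)\vs(d-j)\,x_j\leq C\sqrt d\,\Big(\sum_{j=1}^{d-1}x_j^2\Big)^{1/2}.
\end{equation}
Since $\vs\geq1$, either divisor factor may be omitted.

\section{A Linear Recursion}
In this section we compute $f_d$ without expanding the logarithm.

\subsection{Hooks}
For $k\in\Z+\hf$, let $\nu_k=1$ if $k=\lambda_i-i+\hf$ for some $i$, and $\nu_k=0$ otherwise. We call the site $k$ a particle or a hole accordingly. For $x\in\Z$ set $\pi_x=\nu_{x-1/2}-\nu_{x+1/2}$. This signed measure of mass one is Kerov's Rayleigh measure of $\lambda$ \cite{Kerov}. Define
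\[
\pi(\varphi)=\sum_x\pi_x\varphi(x),\qquad
B(\chi)=\sum_{l<k}\nu_k(1-\nu_l)\big(\chi(k)+\chi(l)\big).
\]
Pairs consisting of a hole and a particle above it correspond to the hooks of $\lambda$, so $B(1)=2|\lambda|$. For an analytic function $\varphi$, put
\[
\nabla\varphi(k)=\varphi(k+\hf)-\varphi(k-\hf),\qquad
\tilde\varphi(x)=\frac{\varphi(x)-\varphi(0)}x,\qquad
\sD\varphi=\nabla\tilde\varphi .
\]
Directly from the definitions,
\begin{equation}
\label{eqn:D}
(k+\hf)\,\sD\varphi(k)=\nabla\varphi(k)-\tilde\varphi(k-\hf).
\end{equation}

Let $\mu_k$ be the coefficient of $\chi(k)$ in $B(\chi)$. If $P$ particles lie above the integer $x$, then $P+x$ holes lie below it. Treating a particle and a hole separately, we find $\mu_{x\pm1/2}=P+x\nu_{x\pm1/2}$. Thus $\mu_{x-1/2}-\mu_{x+1/2}=x\pi_x$, and summation by parts gives
\begin{equation}
\label{eqn:Hook}
\pi(\varphi)=\varphi(0)+B(\sD\varphi).
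\end{equation}

\subsection{Border strips}
For a positive integer $w$, let
\[
I_w=\Big\{-\frac{w-1}2,-\frac{w-3}2,\dots,\frac{w-1}2\Big\},\qquad V_w(y)=\sum_{s\in I_w}V(y+s).
\]
Consider sites $l=y-w/2$ and $k=y+w/2$. Moving a particle from $l$ into a hole at $k$ adds a border strip with contents $y+I_w$. Therefore
\[
\langle\nu_k(1-\nu_l)\rangle=q^we^{V_w(y)}\langle\nu_l(1-\nu_k)\rangle .
\]
We also have $\nu_l(1-\nu_k)-\nu_k(1-\nu_l)=\nu_l-\nu_k=\sum_{x\in y+I_w}\pi_x$, so
\begin{equation}
\label{eqn:Pair}
\langle\nu_k(1-\nu_l)\rangle=\sum_{h\geq1}q^{wh}e^{hV_w(y)}\sum_{x\in y+I_w}\langle\pi_x\rangle .
\end{equation}
This reduction of two-site averages to one-site averages is known in conditional Poisson sampling; see \cite{Aires}. Together with \eqref{eqn:Hook} it gives a closed system. Set
\begin{align*}
W_{w,h}(y)&=e^{hV_w(y)}\big(\chi(y+\tfrac w2)+\chi(y-\tfrac w2)\big),\\
\sS_{w,h}\chi(x)&=\sum_{s\in I_w}W_{w,h}(x+s),
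\end{align*}
and
\[
\Lambda_d(\varphi)=[q^d]\langle\pi(\varphi)\rangle,\qquad B_d(\chi)=[q^d]\langle B(\chi)\rangle .
\]
These functionals are linear combinations of evaluations at the integers, respectively the half-integers, in $[-d,d]$. They involve $V(c)$ only for $|c|<d$. Multiplying \eqref{eqn:Pair} by $\chi(k)+\chi(l)$ and summing, we obtain the following.

\begin{thm}
\label{thm:Recursion}
We have $\Lambda_0(\varphi)=\varphi(0)$, and for $d\geq1$
\[
\Lambda_d=B_d\sD,\qquad B_d=\sum_{wh\leq d}\Lambda_{d-wh}\sS_{w,h},\qquad
2df_d=B_d(1)=\Lambda_d(x^2).
\]
\end{thm}

\subsection{Uniform weights}
When $V=0$, the functional $\Lambda_d$ is a coefficient of the one-point function of Bloch and Okounkov \cite{BO}. We recall the computation. Deleting a particle at $k>0$ and translating by one is a bijection onto the diagrams with a hole at $k+1$, and it removes $k+\hf$ cells. So $\langle\nu_k\rangle^0=q^{k+1/2}(1-\langle\nu_{k+1}\rangle^0)$. Iterating and transposing,
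\[
\langle\nu_k\rangle^0=\langle1-\nu_{-k}\rangle^0=\sum_{i\geq1}(-1)^{i-1}q^{ik+i^2/2}.
\]
Put $k_i=d/i-i/2$. For $d\geq1$, summation by parts and then \eqref{eqn:D} give
\begin{align}
\Lambda_d^0(\varphi)&=\sum_i(-1)^{i-1}\big(\nabla\varphi(k_i)-\nabla\varphi(-k_i)\big),\label{eqn:FreeLambda}\\
B_d^0(\chi)&=\sum_i(-1)^{i-1}\Big((k_i+\hf)\big(\chi(k_i)+\chi(-k_i)\big)+\sum_{|l|<k_i}\chi(l)\Big).\label{eqn:FreeB}
\end{align}
The outer sums run over those $i$ for which $k_i$ is a positive element of $\Z+\hf$. Each such $i$ divides $2d$ and satisfies $k_i+\hf\leq d/i$. Hence $\Lambda_d^0(x^p)=0$ for odd $p$, while
\begin{equation}
\label{eqn:FreeBound}
|\Lambda_d^0(x^p)|\leq2\zeta(3)\,p\,d^{p-1}\leq3p\,d^{p-1}\qquad\text{for even }p\geq4 .
\end{equation}

\subsection{Positivity}
Now take $V(x)=\sum_{k\geq1}t_kx^k$ with indeterminate coefficients. Write $\preceq$ for coefficientwise inequality of series in $x$ and the $t_k$.

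For a bounded symmetric random variable $\xi$, let
\[
\sM F(x)=\E F(x+\xi)=\sum_{a\geq0}\frac{\E\xi^a}{a!}F^{(a)}(x).
\]
Since $\E\xi^{a+b}\geq\E\xi^a\,\E\xi^b\geq0$, series with nonnegative coefficients satisfy
\begin{equation}
\label{eqn:Average}
\sM F\succeq F,\qquad\sM(F_1F_2)\succeq(\sM F_1)(\sM F_2),\qquad\sM e^F\succeq e^{\sM F}.
\end{equation}
Denote this operator by $\sA_w$ when $\xi$ is uniform on $I_w$, and by $\sE_w$ when $\xi=\pm w/2$. Comparing moments gives $\sE_wV\succeq\sA_wV\succeq V$. Moreover,
\[
\sS_{w,h}\chi=2w\,\sA_w\big(e^{wh\sA_wV}\,\sE_w\chi\big),
\]
and $\sD\varphi=\sM\tilde\varphi'$ with $\xi$ uniform on $[-\hf,\hf]$. So $\sS_{w,h}$ and $\sD$ preserve nonnegativity of coefficients. By Theorem \ref{thm:Recursion}, so do $\Lambda_d$ and $\Lambda_d^0$.

Let $\varphi\succeq0$ and $d=j+wh$ with $j\geq0$. For $F\succeq0$ we have $\widetilde{\varphi F}=\tilde\varphi F+\varphi(0)\tilde F$, whose derivative is $\succeq\tilde\varphi'F$. Thus $\sD(\varphi e^{dV})\succeq e^{dV}\sD\varphi$ by \eqref{eqn:Average}. The same inequalities give
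\[
\sE_w\sD(\varphi e^{dV})\succeq e^{d\sE_wV}\sE_w\sD\varphi\succeq e^{jV}e^{wh\sA_wV}\sE_w\sD\varphi .
\]
Applying $2w\sA_w$ and using \eqref{eqn:Average} once more,
\[
\sS_{w,h}^0\sD(\varphi e^{dV})\succeq e^{jV}\sS_{w,h}\sD\varphi .
\]
It follows by induction that $\Lambda_d(\varphi)\preceq\Lambda_d^0(\varphi e^{dV})$. Indeed, equality holds for $d=0$, and for $d\geq1$
\[
\Lambda_d(\varphi)\preceq\sum_{j+wh=d}\Lambda_j^0\big(e^{jV}\sS_{w,h}\sD\varphi\big)
\preceq\sum_{j+wh=d}\Lambda_j^0\sS^0_{w,h}\sD(\varphi e^{dV})=\Lambda_d^0(\varphi e^{dV}).
\]
In the other direction, retaining only the term $(w,h)=(d,1)$ of $B_d(1)$ shows that $f_d\succeq(\sA_de^{dV})(0)$.

Give $t_k$ weight $k$, and let $f_{d,r}$ be the part of $f_d$ of weight $r$. Euler's product gives $f_{d,0}=\vs(d)$. Taking $\varphi=x^2$ and using \eqref{eqn:FreeBound}, we have proved the following.

\begin{thm}
\label{thm:Positive}
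For odd $r$ we have $f_{d,r}=0$. For $r=2g-2\geq2$ and all $d\geq1$,
\[
\Big(\frac1d\sum_{s\in I_d}s^r\Big)[x^r]e^{dV(x)}\ \preceq\ f_{d,r}\ \preceq\ 3g\,d^r\,[x^r]e^{dV(x)} .
\]
\end{thm}

\section{Uniform Topological Expansion}
We now deduce the general forms of Theorems \ref{thm:A} and \ref{thm:B}. Throughout this section $r=2g-2$ and $t_k=\gamma_k/N^k$.

\subsection{Remainder estimate}
For fixed $d$, the number $f_d$ is an analytic function of $1/N$ in the disc of radius $1/(\rho d)$. By \eqref{eqn:FixedDegree} and \eqref{eqn:Dictionary}, its Taylor series has terms $f_{d,r}=N^{-r}\mon_g^d/d!$.

Suppose that $\gamma_k=0$ for $k<\ell$. Put $V^+(x)=\sum_k|t_k|x^k$ and $X=Nd^{-1/\ell}/(2\rho)$. Since $|\gamma_k|\leq(m+n)\rho^k$, we have $dV^+(X)\leq m+n$. With $\varepsilon=d/X$, Theorem \ref{thm:Positive} gives
\[
|f_{d,r}|\leq3g\,d^rX^{-r}e^{dV^+(X)}\leq3g\,e^{m+n}\varepsilon^r,\qquad g\geq2 .
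\]
If $\varepsilon\leq\hf$, then $\rho d<N$ and $\sum_{g>k}g\varepsilon^{2g-2}\leq2(k+1)\varepsilon^{2k}$.

Suppose further that $\gamma_\ell\neq0$ and $r=a\ell$, with $a\geq1$ a fixed integer. By the two bounds of Theorem \ref{thm:Positive}, the coefficient of $t_\ell^a$ in $f_{d,r}$ has exact order $d^{r+a}$ as $d\to\infty$. Every other monomial of weight $r$ in $t_\ell,t_{\ell+1},\dots$ has fewer than $a$ factors, so its coefficient is $O(d^{r+a-1})$. We have proved the following; note that $\ell=1$ is always allowed.

\begin{thm}
\label{thm:GeneralA}
Let $\ell\geq1$ be such that $\gamma_i=0$ for $i<\ell$, and put $\varepsilon=2\rho\,d^{1+1/\ell}/N$. If $d\leq N$ and $\varepsilon\leq\hf$, then for every $k\geq1$
\[
\Big|L_N^d-\sum_{g=1}^kN^{2-2g}\mon_g^d\Big|\leq6(k+1)\,e^{m+n}\,d!\,\varepsilon^{2k}.
\]
If $\gamma_\ell\neq0$, then for each fixed $g\geq2$ with $\ell\mid2g-2$, the modulus of the genus $g$ term has exact order $d!\,\varepsilon^{2g-2}$ as $d\to\infty$.
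\end{thm}

\subsection{Critical window}
By the Frobenius formula, the coefficient of $t_1^r$ in $f_{d,r}$ is $H_g^d/(d!\,r!)$; see \cite{Dijk}. Theorem \ref{thm:Positive} thus contains the bound
\begin{equation}
\label{eqn:HurwitzBound}
0\leq H_g^d/d!\leq3g\,d^{2r},\qquad g\geq2,\ d\geq1 .
\end{equation}

We use two classical facts. First, for $g\geq2$ the series $\sum_dH_g^dq^d/d!$ is a quasimodular form of weight $3r$ for $\mathrm{SL}_2(\Z)$ \cite{Dijk,KZ}. Second, such a form is a linear combination of $(q\partial_q)^a$ applied to Eisenstein series and cusp forms of weights $3r-2a\geq2$ \cite[\S5.3]{Zagier}. By Hecke's bound on the coefficients of cusp forms, it follows that
\[
\frac{H_g^d}{d!}=\sum_{0\leq a<3r/2}c_{g,a}\,d^a\sigma_{3r-2a-1}(d)+O_g(d^{3r/2}).
\]
The function multiplying $c_{g,a}$ lies between $d^{3r-a-1}$ and $d^{3r-a-1}(1+\log d)$. Hence \eqref{eqn:HurwitzBound} forces $c_{g,a}=0$ for $a<r-1$. Writing $c_g=c_{g,r-1}$, we get
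\begin{equation}
\label{eqn:Pointwise}
\frac{H_g^d}{d!}=c_g\,d^{2r}\sigma_{-r-1}(d)+O_g\big(d^{2r-1}(1+\log d)\big).
\end{equation}
The mean value of $\sigma_{-r-1}$ is $\zeta(2g)$, so \eqref{eqn:Volume} identifies $c_g$ as $\Vol_g/(2\zeta(2g))$. By \eqref{eqn:HurwitzBound} we have $0\leq c_g\leq3g$, and therefore \eqref{eqn:Phi} is entire.

Now let $d\leq T\sqrt N$. By Theorem \ref{thm:Positive} and $g\leq2^r$, the monomials containing some $t_k$ with $k\geq2$ contribute at most
\[
3\big(e^{dV^+(2d)}-e^{2|t_1|d^2}\big)=O(d^3/N^2)=o(1)
\]
to $f_d$. In each remaining term $t_1^rH_g^d/(d!\,r!)$ with $g\geq2$, the error from \eqref{eqn:Pointwise} tends to zero uniformly in $d$. Both the term and its approximation are $O(g(|\gamma_1|T^2)^r/r!)$, which is summable in $g$. Consequently
\[
f_d=\sigma_{-1}(d)+\sum_{g\geq2}c_g\frac{(t_1d^2)^r}{r!}\sum_{h|d}h^{-r-1}+o(1).
\]
Exchanging the sums gives the scaling form.

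\begin{thm}
\label{thm:GeneralB}
For any fixed complex parameters and any $T>0$, uniformly in $d\leq T\sqrt N$ as $N\to\infty$,
\[
\frac{L_N^d}{d!}=\sum_{h|d}\frac1h\,\Phi\Big(\frac{\gamma_1d^2}{hN}\Big)+o(1),
\qquad\gamma_1=\sum_jv_j-\sum_iu_i .
\]
\end{thm}

\section{Asymptotics in Large Degree}
This section proves the general form of Theorem \ref{thm:C}. For complex weights, coefficientwise majorants can lose an exponential factor, so we study the recursion on spaces of analytic functions. We begin with a bound that loses a power of $d^2/N$, and then remove the loss by iteration.

\subsection{Assumptions}
Fix $0<\alpha\leq1$ and assume one of the following.
\begin{enumerate}
\item[(i)] On $[-\alpha,\alpha]$, the function $G$ has no zeros or poles and $\re(G'/G)\neq0$.
\item[(ii)] $G(x)=1/(1+x)$ and $\alpha=1$.
\end{enumerate}
Condition (i) holds for small $\alpha$ whenever $\re\gamma_1\neq0$. Choose the sign for which $\Gamma(x)=\log G(\pm x)$, with $\Gamma(0)=0$, has increasing real part.

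For $\kappa\geq1$ put $|x|_\kappa=|\re x|+\kappa|\im x|$, and let $\Omega(r)$ be the closed rhombus $|x|_\kappa\leq r$. There are constants $\kappa,Q\geq1$ and $\beta>0$ such that $\Gamma$ is analytic in the interior of $\Omega(\alpha)$ and
\begin{align}
\re\Gamma'(x)-\kappa^{-1}|\im\Gamma'(x)|&\geq\beta&&\text{for }|x|_\kappa<\alpha,\label{eqn:H1}\\
\re\Gamma'(x)&\leq Q\re\Gamma'(y)&&\text{for }0\leq x\leq y<\alpha.\label{eqn:H2}
\end{align}
In case (i) this follows from compactness, on taking $\kappa$ large. In case (ii) we have $\Gamma'(x)=1/(1-x)$, and $\kappa=2$, $Q=1$, $\beta=3/10$ will do. From now on $c,C$ and implied constants depend only on $G$ and $\alpha$.

Let $D\leq\alpha N$ be the degree of interest, and set
\[
V(x)=\Gamma(x/N),\qquad\tau=D^2/N,\qquad\eta=N/D\geq1 .
\]
We assume that $\tau$ exceeds a sufficiently large constant. Put $\theta=\eta$ if $D\leq\alpha N/2$, and $\theta=0$ otherwise. For $0\leq j\leq D$ define
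\[
r_j=j-\hf+\theta,\qquad R_j=\exp\sum_{i=0}^{j-1}V(i),\qquad\hR_j=\exp\sum_{i=0}^{j-1}\re V(i+\theta).
\]
Then $V$ is analytic on $\Omega(D-1+\theta)$, and $r_j\asymp j+\eta$ for $j\geq1$. Also $|R_j|\leq\hR_j\leq C|R_j|$, since $V'=O(1/N)$ on $[0,D+\theta]$ when $\theta\neq0$. For $z\geq0$ and $\chi$ analytic on $\Omega(r_j)$, let
\[
\|\chi\|_{j,z}=\sup_{k\in\Omega(r_j)}|\chi(k)|\,e^{z(r_j-\re k)} .
\]
A bound in this norm says that $\chi$ is concentrated within distance about $1/z$ of the right vertex.

\subsection{One step of the recursion}
We always write $A=wh$ and $d=j+A\leq D$. With $\delta=1/(24Q)$, put
\[
\varrho=r_j+w/2\quad\text{if }h=1,\qquad\varrho=r_j+w/2+\delta A\quad\text{if }h\geq2 .
\]
Thus $\varrho+w/2=r_d$ if $h=1$, and $\varrho+w/2\leq r_d-A/4$ if $h\geq2$. We claim that for $j\geq0$ and $y\in\Omega(\varrho)$,
\begin{equation}
\label{eqn:Weight}
|e^{hV_w(y)}|\leq\frac{\hR_d}{\hR_j}\,e^{-\beta A(\varrho-\re y)/N}\times
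\begin{cases}1,&h=1,\\ e^{-\beta A^2/(12N)},&h\geq2.\end{cases}
\end{equation}

Since $\kappa|\im y|\leq\varrho-\re y$, integrating \eqref{eqn:H1} along the segment from $y$ to $\varrho$ reduces the claim to $y=\varrho$. For $h=1$ it is then an equality. For $h\geq2$, consider the increasing function $v(s)=w^{-1}\re V_w(r_j+w/2+s)$, and put $\Delta=v(A/2)-v(0)\geq\beta A/(2N)$. At least a third of the integers $0\leq i<h$ satisfy $i\geq h/2$, so
\[
\log(\hR_d/\hR_j)=w\sum_{i=0}^{h-1}v(iw)\geq A\big(v(0)+\Delta/3\big).
\]
By \eqref{eqn:H2}, the derivative $v'$ on $[0,\delta A]$ is at most $Q$ times its mean over $[A/4,A/2]$. Hence $v(\delta A)-v(0)\leq4\delta Q\Delta=\Delta/6$. Since $\re hV_w(\varrho)=Av(\delta A)$, the claim follows.

The rest of the operator $\sD\sS_{w,h}$ is controlled by the next estimate.

\begin{lem}
\label{lem:Step}
Let $j\geq1$ and $0\leq z\leq1/\eta$. Suppose that $W$ is analytic on $\Omega(\varrho)$ with $|W(y)|\leq e^{-8z(\varrho-\re y)}$, and let $\psi(x)=\sum_{s\in I_w}W(x+s)$. Then
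\begin{equation}
\label{eqn:StepRough}
\|\sD\psi\|_{j,z}\leq\frac C{hr_j}\Big(1+\frac A{r_j}\Big)=\frac{Cr_d}{hr_j^2}.
\end{equation}
If $h=1$ and $z>0$, then also
\begin{equation}
\label{eqn:StepFine}
\big\|j\,\sD\psi-W(\,\cdot+A/2)\big\|_{j,z}\leq C\Big(\frac1{zr_j}+e^{-zA}\Big).
\end{equation}
\end{lem}

\begin{proof}
Write $r=r_j$ and $S=\min(w,2/z)$. Summing a geometric series gives
\[
|\psi(x)|\leq Se^{-8z(r+1/2-\re x)}\qquad\text{on }\Omega(r+\hf).
\]
If $r<2$, the maximum principle gives $|\tilde\psi|\leq CS$ there, and both assertions follow. So assume $r\geq2$.

For $k\in\Omega(r)$ put $u=r-\re k\in[0,2r]$. We have
\[
\nabla\psi(k)=W(k+w/2)-W(k-w/2)=O(h^{-1}e^{-8zu}).
\]
For $h=1$ this is immediate. For $h\geq2$, apply Cauchy's estimate on discs of radius $\delta A/(2\kappa)$ centered on the segment joining $k\pm w/2$. These discs lie in $\Omega(\varrho)$, and $\varrho-\re y\geq u$ on them.

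Suppose first that $|k|_\kappa\geq r/2$. Then $|k\pm\hf|\geq cr$, and both $\psi(k-\hf)$ and $\psi(0)$ are $O(Se^{-4zu})$. By \eqref{eqn:D},
\begin{equation}
\label{eqn:Outer}
\sD\psi(k)=\frac{W(k+w/2)-W(k-w/2)}{k+\hf}+O\Big(\frac S{r^2}e^{-4zu}\Big).
\end{equation}
This gives \eqref{eqn:StepRough} on this region. It also gives \eqref{eqn:StepFine} there, because $j\leq2r$, $|W(k-w/2)|\leq e^{-8z(u+w)}$, and
\[
\Big|\frac j{k+\hf}-1\Big|\,e^{-7zu}\leq C\,\frac{\theta+u}r\,e^{-7zu}\leq\frac C{zr}.
\]

On $\Omega(r/2)$ we have $r/2\leq u\leq3r/2$. The maximum principle and \eqref{eqn:Outer} yield
\[
|\sD\psi(k)|e^{zu}\leq C\Big(\frac1{hr}+\frac S{r^2}\Big)e^{-zr/2},
\]
and also $|W(k+w/2)|e^{zu}\leq e^{-zr/2}$. As $e^{-zr/2}\leq2/(zr)$, both assertions hold here too.
\end{proof}

We separate the terms $j=0$ in Theorem \ref{thm:Recursion}, writing
\begin{equation}
\label{eqn:Split}
B_d(\chi)=Y_d(\chi)+\sum_{wh<d}B_j(\sD\sS_{w,h}\chi),\qquad
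Y_d(\chi)=\sum_{wh=d}\sum_{y\in I_w}W_{w,h}(y).
\end{equation}
By \eqref{eqn:Weight}, we have $|Y_d(\chi)|\leq2\vs(d)\,d\hR_d\|\chi\|_{d,0}$.

\subsection{Preliminary bounds}
Let $a_d$ and $b_d(z)$ be the least constants such that, for all $\chi$,
\begin{align*}
|B_d(\chi)|&\leq a_d\,d\hR_d\|\chi\|_{d,0},\\
|B_d(\chi)-dR_d\,\chi(d-\hf)|&\leq b_d(z)\,d\hR_d\|\chi\|_{d,z}.
\end{align*}
Then $b_d(z)\leq1+a_d$ and $|B_d(\chi)|\leq(1+b_d(z))\,d\hR_d\|\chi\|_{d,z}$.

Since $jr_d\leq Cdr_j$, estimates \eqref{eqn:Weight} and \eqref{eqn:StepRough} give
\begin{equation}
\label{eqn:Term}
|B_j(\sD\sS_{w,h}\chi)|\leq\frac Ch\,\frac{a_j}{j+\eta}\,d\hR_d\|\chi\|_{d,0},
\end{equation}
with an additional factor $e^{-\beta A^2/(12N)}$ when $h\geq2$. Therefore
\[
a_d\leq2\vs(d)+C\sum_{j=1}^{d-1}\vs(d-j)\frac{a_j}{j+\eta}.
\]
For every $p\geq1$, inequality \eqref{eqn:Divisor} shows that
\begin{equation}
\label{eqn:Gronwall}
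\sum_{j=1}^{d-1}\vs(d-j)\vs(j)\frac{(1+j/\eta)^p}{j+\eta}\leq\frac C{\sqrt p}(1+d/\eta)^p,
\end{equation}
with an absolute constant. Fix a sufficiently large integer $p$, depending only on $G$ and $\alpha$. Induction then gives
\begin{equation}
\label{eqn:Rough}
a_d\leq4\vs(d)(1+d/\eta)^p\leq C\vs(d)\tau^p,\qquad d\leq D.
\end{equation}

For $d\leq\sqrt N$ we can compare with $V=0$. In this range $\hR_d\asymp1$. Moreover $R_d-1$, and $e^{hV_w}-1$ on $\Omega(\varrho)$, are bounded by
\[
C(d+\eta)^2/N=C\tau^{-1}(1+d/\eta)^2 .
\]
Let $e_d$ be the norm of $(B_d-B_d^0)/d$ with respect to $\|\cdot\|_{d,0}$. We have
\[
B_d-B_d^0=\sum_{wh\leq d}\Lambda_j(\sS_{w,h}-\sS_{w,h}^0)+\sum_{wh<d}(B_j-B_j^0)\sD\sS^0_{w,h}.
\]
Applying \eqref{eqn:StepRough}, \eqref{eqn:Gronwall} and \eqref{eqn:Rough}, we find
\[
e_d\leq C\tau^{-1}\vs(d)(1+d/\eta)^{p+2}+C\sum_{j=1}^{d-1}\vs(d-j)\frac{e_j}{j+\eta}.
\]
The second constant does not depend on $p$, so the same induction gives $e_d\leq C\tau^{-1}\vs(d)(1+d/\eta)^{p+2}$.

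Next let $0<z\leq1$ and $\|\chi\|_{d,z}\leq1$. The term $i=1$ of \eqref{eqn:FreeB} equals $d\chi(d-\hf)+O(\min(d,1/z))$. Each other term is $O(e^{-zd/2}d/i)$, with $i$ dividing $2d$. Set
\[
M=\tau^{1/(4p+9)},\qquad J=\lfloor M^4\eta\rfloor\leq\sqrt N .
\]
Combining the last estimates, we obtain
\begin{equation}
\label{eqn:Base}
b_j(z)\leq C\vs(j)\Big(\frac1M+\frac1{1+zj}\Big),\qquad j\leq J,\quad0<z\leq1 .
\end{equation}

\subsection{Concentrated test functions}
Put $z_*=1/(M\eta)$. We now show that \eqref{eqn:Base} with $z=z_*$ holds for all $j\leq D$. Let $P=p(4p+9)$, so that $\tau^p=M^P$.

Suppose that $8^{-P-1}z_*\leq z\leq z_*/8$, and that for some $K\geq1$
\begin{equation}
\label{eqn:Hypothesis}
b_j(z)\leq K\vs(j)\qquad\text{for all }j\leq D.
\end{equation}
Take $J<d\leq D$ and $\|\chi\|_{d,8z}\leq1$. For $1\leq j<d$ define
\[
\chi_j(k)=e^{V_A(k+A/2)}\chi(k+A).
\]
By \eqref{eqn:Weight} and the definition of $R_j$,
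\begin{equation}
\label{eqn:Transport}
\|\chi_j\|_{j,8z}\leq\hR_d/\hR_j,\qquad R_j\,\chi_j(j-\hf)=R_d\,\chi(d-\hf).
\end{equation}
It is essential that no constant is lost in the first inequality.

The function $W_{w,h}$ satisfies the hypothesis of Lemma \ref{lem:Step} after division by $2\hR_d/\hR_j$ when $h=1$, and after division by $2e^{-2zA}\hR_d/\hR_j$ when $h\geq2$. Also
\[
W_{A,1}(k+A/2)-\chi_j(k)=e^{V_A(k+A/2)}\chi(k)
\]
has $\|\cdot\|_{j,z}$ norm at most $e^{-8zA}\hR_d/\hR_j$. We use \eqref{eqn:StepFine} for $h=1$, and \eqref{eqn:StepRough} together with $Ae^{-2zA}\leq1/z$ for $h\geq2$. The result is
\[
\Big\|j\sum_{wh=A}\sD\sS_{w,h}\chi-\chi_j\Big\|_{j,z}\leq C\,\frac{\hR_d}{\hR_j}\,\vs(A)\Big(\frac1{zr_j}+e^{-zA}\Big).
\]
The same bounds on $W_{w,h}$, taken with $j=0$, give $|Y_d(\chi)|\leq C\vs(d)\hR_d/z$.

Insert these estimates in \eqref{eqn:Split}. By \eqref{eqn:Transport}, each of the $d-1$ numbers $B_j(\chi_j)/j$ is within $b_j(8z)\hR_d$ of $R_d\chi(d-\hf)$. The remainders are bounded using \eqref{eqn:Hypothesis}. We obtain
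\begin{equation}
\label{eqn:Mean}
b_d(8z)\leq\bar b_d+s_d,\qquad\bar b_d=\frac1d\sum_{j=1}^{d-1}b_j(8z),
\end{equation}
where, by \eqref{eqn:Divisor} and $z\asymp1/(M\eta)$,
\begin{align*}
s_d&=\frac{C\vs(d)}{zd}+\frac{CK}d\sum_{j=1}^{d-1}\vs(j)\vs(d-j)\Big(\frac1{zr_j}+e^{-z(d-j)}\Big)\\
&\leq CK\vs(d)M\sqrt{\eta/d}.
\end{align*}

Inequality \eqref{eqn:Mean} implies $\bar b_{d+1}\leq\bar b_d+s_d/(d+1)$. From \eqref{eqn:Base} and \eqref{eqn:Divisor},
\[
\bar b_{J+1}\leq C/M+C(zJ)^{-1/2}\leq C/M .
\]
Since $\sum_{d>J}\vs(d)d^{-3/2}\leq CJ^{-1/2}$, it follows that
\begin{equation}
\label{eqn:Gain}
b_d(8z)\leq CK\vs(d)/M,\qquad J<d\leq D.
\end{equation}

Together with \eqref{eqn:Base}, this shows that \eqref{eqn:Hypothesis} for $(z,K)$ implies \eqref{eqn:Hypothesis} for $(8z,C(1+K/M))$. By \eqref{eqn:Rough} we may start from $z=8^{-P-1}z_*$ and $K=CM^P$. After $P$ steps, $z=z_*/8$ and $K$ is bounded by a constant. A final application of \eqref{eqn:Gain} and \eqref{eqn:Base} gives
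\begin{equation}
\label{eqn:Concentrated}
b_j(z_*)\leq C\vs(j)\Big(\frac1M+\frac1{1+z_*j}\Big),\qquad1\leq j\leq D.
\end{equation}

\subsection{Asymptotics of cumulants}
The constant function is not concentrated, but most terms of the recursion make it so. Put $A_0=8D/(\beta M)$, so that $\beta A_0/N=8z_*$. Let $D/2\leq d\leq D$ and $\|\chi\|_{d,0}\leq1$. We divide the terms with $j\geq1$ in \eqref{eqn:Split} into three groups.

First suppose $A\geq A_0$ and $h=1$. By \eqref{eqn:Weight}, Lemma \ref{lem:Step} applies with $z=z_*$ to $W_{A,1}$ divided by $2\hR_d/\hR_j$. We have $z_*A\geq c\tau/M^2$ and $1+z_*j\geq z_*r_j$, so \eqref{eqn:StepFine} and \eqref{eqn:Concentrated} give
\[
B_j(\sD\sS_{A,1}\chi)=R_d\big(\chi(d-\hf)+\chi(j-\hf)\big)+O\Big(\hR_d\,\vs(j)\Big(\frac1M+\frac1{z_*r_j}\Big)\Big).
\]
By \eqref{eqn:Divisor}, the errors sum to $O(\hR_d(d/M+M\sqrt{d\eta}))=O(d\hR_d/M)$.

Second, the terms with $A\geq A_0$ and $h\geq2$ sum to $O(d\hR_d\,\tau^pe^{-c\tau/M^2})$, by \eqref{eqn:Term} with its additional factor, \eqref{eqn:Gronwall} and \eqref{eqn:Rough}. This is again $O(d\hR_d/M)$.

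Third, suppose that $a_j\leq K\vs(j)$ for $d-A_0<j<d$, where $K\geq1$. By \eqref{eqn:Term} and \eqref{eqn:Divisor}, the terms with $A<A_0$ sum to $O(d\hR_dKM^{-1/2})$. Altogether,
\begin{equation}
\label{eqn:Flat}
B_d(\chi)=Y_d(\chi)+R_d\sum_{1\leq j\leq d-A_0}\big(\chi(d-\hf)+\chi(j-\hf)\big)+O\big(d\hR_dKM^{-1/2}\big).
\end{equation}

In particular, $a_d\leq C(1+KM^{-1/2})\vs(d)$. Start from $K=CM^P$ and apply this $2P$ times, raising the lower limit on $d$ by $A_0$ each time. We find $a_d\leq C\vs(d)$ for $D/2+2PA_0\leq d\leq D$. For large $\tau$ this range contains $[D-A_0,D]$, so \eqref{eqn:Flat} holds at $d=D$ with $K$ a constant. Taking $\chi=1$ and using $\hR_D\leq C|R_D|$, we get
\[
f_D=\frac{Y_D(1)}{2D}+R_D\big(1+O(M^{-1/2})\big).
\]

It remains to evaluate
\[
\frac{Y_D(1)}{2D}=\frac1D\sum_{wh=D}\sum_{y\in I_w}e^{hV_w(y)} .
\]
By \eqref{eqn:Weight}, the part with $h=1$ is $O(\eta\hR_D/D)=O(|R_D|/\tau)$. For $h\geq2$, only contents of modulus less than $w\leq\alpha N/2$ occur, so $|hV_w(y)|\leq C\tau/h$. We also have $|R_D|\geq e^{\beta\tau/4}$ by \eqref{eqn:H1}. The inequality $|e^\xi-1|\leq|\xi|\max(1,|e^\xi|)$ and \eqref{eqn:Weight} now give
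\[
|e^{hV_w(y)}-1|\leq Ch^{-1}\tau e^{-\beta\tau/12}|R_D| .
\]
Since $\sum h^{-2}$ converges, the part with $h\geq2$ equals $\vs(D)-1+O(|R_D|/\tau)$. The constant $-1$ is absorbed by the error. Recalling \eqref{eqn:Dictionary}, and that $M$ is a fixed positive power of $\tau$, we arrive at the final result.

\begin{thm}
\label{thm:GeneralC}
Let $0<\alpha\leq1$. Suppose that on $[-\alpha,\alpha]$ the function $G$ has no zeros or poles and $\re(G'/G)\neq0$; such an $\alpha$ exists whenever $\re\sum_iu_i\neq\re\sum_jv_j$. Choose the sign for which $|G(\pm x)|$ is increasing. Then there are $c,C>0$, depending on $G$ and $\alpha$, such that uniformly for $C\sqrt N\leq d\leq\alpha N$,
\[
\frac{L_N^d}{d!}=\sigma_{-1}(d)+\Big(1+O\big((N/d^2)^c\big)\Big)\prod_{i=1}^{d-1}G\Big(\pm\frac iN\Big).
\]
The same conclusion holds for $G(x)=1/(1+x)$ with $\alpha=1$.
\end{thm}

In the last case the product equals $N^d(N-d)!/N!$, which gives Theorem \ref{thm:C}.

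\end{document}
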